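# On the smoothing effect of a random technology matrix in stochastic programs with complete integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two-stage stochastic programs with complete mixed-integer recourse, we ask how much regularity a random technology matrix produces by itself. Let the matrix have a bounded, rapidly decreasing density, and let the right-hand side be any integrable random vector, possibly a function of the matrix. Then the expected recourse has a Taylor expansion of order $h$ outside a set of Hausdorff dimension at most $2h$, whatever the sizes of the two stages. If the first stage contains $p$ independent equations $Bx=b$, then for almost every $b$ the expected recourse is of class $C^k$ on their solution set for all $k<p/2$.

For $p\ge3$, compact feasible sets and almost every $b$, the optimal value is Hölder stable with exponent $1/2$ in the Wasserstein distance. If the perturbed measure also satisfies the assumption on the matrix, a Lipschitz estimate holds in mean square over $b$. Both estimates can fail for $p=2$. Versions for partly random matrices are included.

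*Keywords:* Stochastic integer programming; Random technology matrix; Differentiability; Stability; Hausdorff dimension

## 1. Introduction

Let $\mu$ be the joint distribution of a random vector $z\in\mathbb R^s$ and a random $s\times m$ matrix $A$. We consider the program

$$\mathrm P(\mu,b)\qquad \min\{f(x)+Q(x,\mu):\ x\in C,\ Bx=b\},$$

where

$$Q(x,\mu)=\int\Phi(z-Ax)\,\mu(\mathrm d(z,A))$$

and

$$\Phi(t)=\min\{q^Ty+q'^Ty':\ Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar s},\ y'\in\mathbb R_+^{s'}\}.\tag{1.1}$$

Here $f$ is continuous, $C\subset\mathbb R^m$ is compact, $B$ is a $p\times m$ matrix of rank $p$, and $W,W'$ are rational. We assume dual feasibility, complete recourse and finite first moments.

The function $\Phi$ is discontinuous in general, so any regularity of $Q$ must come from the integration. Schultz [17] proved continuity and stability when the conditional distribution of $z$ given $A$ has a density. In that argument $A$ is frozen and $z$ does all the smoothing. We ask the complementary question: *if $A$ has a density and $z$ is arbitrary, how smooth is $Q$?*

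Some singularities certainly survive. Let $s=1$, $\Phi(t)=\lceil t\rceil$, $m=p+1$ and $x=(b,x_m)$. Take independent $u$ and $\zeta$, uniformly distributed on the ball of radius $2$ about $0$ in $\mathbb R^p$ and on $[\frac1{24},\frac1{12}]$, respectively. Put $A=\zeta(2u^T,1)$ and $z=\zeta\|u\|^2$. With $\tau=x_m+\|b\|^2$ we have $z-Ax=\zeta(\|u-b\|^2-\tau)$, and therefore

$$Q(x,\mu)=1-2^{-p}\max\{\tau,0\}^{p/2}\qquad(\|b\|\le1,\ |\tau|\le1).\tag{1.2}$$

Thus a singularity of order $p/2$ occurs along a surface of dimension $p$.

We show that this relation between order and dimension is the worst possible. If $A$ has a bounded, rapidly decreasing density, the following statements hold for every integrable $z$.

- The function $Q(\cdot,\mu)$ has an expansion of order $h$ outside a set of dimension at most $2h$ (Proposition 3.5). In particular, its points of nondifferentiability have dimension at most two. For fixed $A$ they can fill hyperplanes.
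- For almost every $b$, it is of class $C^k$ on the whole affine space $\{Bx=b\}$ if $k<p/2$ (Proposition 3.6). One equation gives continuity, three give $C^1$, and five give $C^2$.
- For almost every $b$, the optimal value is Hölder stable in the Wasserstein distance $W_1$ under arbitrary perturbations with finite first moment. For $p\ge3$ the exponent is $1/2$ (Proposition 4.1, Corollary 4.2).
- If the perturbation retains the assumption on $A$, Lipschitz estimates in $W_2$ hold in mean square over $b$. They apply to optimal values for $p\ge3$ and, under uniform quadratic growth, to solutions for $p\ge5$ (Proposition 4.3, Corollary 4.4).

For partly random matrices, the dimension bound increases by an explicit defect, and the same defect is subtracted from $p$.

Continuity of expected integer recourse was first proved by Stougie [20]. Random technology matrices were studied in [9] for simple integer recourse and in [17] for complete recourse. The qualitative theory was extended to risk functionals in [3], assuming that the discontinuities have probability zero. The quantitative results of [15,16,18] use distances of discrepancy type, which need not vanish under weak convergence, and [11] uses transport costs that dominate the jumps of the integrand. For $W_1$ itself, [17, Example 3.10] rules out a general Hölder estimate. Gradient formulas are known for related probability functions with Gaussian coefficient matrices [21]. We know of no earlier result giving higher differentiability or Wasserstein estimates for integer recourse from an assumption on $A$ alone.

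Our method comes from the Fourier analysis of projections, due to Kaufman [8], Falconer [6], and Peres and Schlag [10]. For one row and a single jump, our mean-square estimate is essentially a case of that theory. Applied directly to the distribution of $z-Ax$, however, it loses half a derivative with each additional row. We avoid this loss by using the polyhedral structure of $\Phi$. A further argument gives expansions with uniform remainders, although $Q$ may have discontinuities arbitrarily near the point of expansion.

Section 2 collects the required properties of $\Phi$. Section 3 treats smoothness and its limits, Section 4 treats stability, and Section 5 contains conclusions.

## 2. Prerequisites

All norms of vectors and matrices are Euclidean, and $c$ denotes constants that may change from line to line. As in [17], we assume:

(A1) There is a $u\in\mathbb R^s$ with $W^Tu\le q$ and $W'^Tu\le q'$.

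(A2) The program (1.1) is feasible for every $t\in\mathbb R^s$.

Then the minimum in (1.1) is attained and $\Phi$ is lower semicontinuous [1,17].

A *unit cube* is a set $k+[0,1]^s$ with $k\in\mathbb Z^s$. Finitely many hyperplanes divide such a cube into *cells*. Two points belong to the same cell if, for each hyperplane, they both lie on it or lie strictly on the same side of it. The following description is essentially known [1,16]. We derive the uniform version we need by the proximity argument of [4].

**Proposition 2.1.** *Assume* (A1), (A2). *There are a constant $N_0$ and a finite set $\mathcal D$ of unit vectors with the following properties.*

(i) *$|\Phi(t)-\Phi(t')|\le N_0(1+\|t-t'\|)$ for all $t,t'$.*

(ii) *For each unit cube $K$ there is a family $\mathcal H_K$ of at most $N_0$ hyperplanes with normals in $\mathcal D$, including those bounding $K$, such that on each cell $\Phi$ agrees with an affine function whose gradient has norm at most $N_0$.*

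**Proof.** Let $v,v'$ be optimal for $t,t'$. The vector $(v'-v,t'-t)$ belongs to the kernel of $(W,W',-I)$. The intersection of this kernel with each orthant is generated by finitely many integer vectors, which we fix once and for all. Hence

$$(v'-v,t'-t)=\sum_i\lambda_i(g_i,r_i),\qquad\lambda_i\ge0,$$

with all $(g_i,r_i)$ in one orthant. If $r_i\ne0$, then $\lambda_i\le\|t'-t\|$.

Put $g=\sum_{r_i=0}\lfloor\lambda_i\rfloor g_i$. The vectors $v+g$ and $v'-g$ lie componentwise between $v$ and $v'$, so they are feasible for $t$ and $t'$, respectively. Since $v$ is optimal, $g$ has nonnegative cost. Thus $v'-g$ is optimal for $t'$, and $\|v'-g-v\|\le c(1+\|t'-t\|)$. This proves (i).

It also shows that on each unit cube $K$,

$$\Phi(t)=\min_{y\in Y_K}\{q^Ty+\Phi_0(t-Wy)\},\qquad |Y_K|\le c.$$

Here $\Phi_0$ is the value function of the continuous variables. It is a maximum of finitely many linear functions on the cone $W'(\mathbb R_+^{s'})$, and is $+\infty$ elsewhere. Include in $\mathcal H_K$ the bounding hyperplanes of $K$ and the translates by $Wy$, $y\in Y_K$, of the hyperplanes defining this cone. Include also the hyperplanes on which two of the affine functions occurring in the formula, with different gradients, agree. On each cell, the feasible $y$ and the order of these affine functions are fixed. This proves (ii). □

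Let $\Sigma$ be the union of all sets $K\cap H$ with $H\in\mathcal H_K$. On any closed ball that misses $\Sigma$, the function $\Phi$ is affine, with gradient of norm at most $N_0$.

We write $\hat g(\xi)=\int g(t)e^{-i\xi^Tt}\,\mathrm dt$. The next bound follows by the usual treatment of Fourier transforms of polytopes (cf. [2]).

**Proposition 2.2.** *Assume* (A1), (A2). *There is a function $M\ge0$ such that, for all unit cubes $K$ and all $z,\xi\in\mathbb R^s$,*

$$\Big|\int_K(\Phi(t)-\Phi(z))e^{-i\xi^Tt}\,\mathrm dt\Big|\le(1+\operatorname{dist}(z,K))\,M(\xi).$$

*Moreover, $M(\lambda\xi)\le M(\xi)$ for $\lambda\ge1$, and*

$$\int M(\xi)\min\{1,2^l/\|\xi\|\}\,\mathrm d\xi\le c\,l^s\qquad(l=1,2,\dots).\tag{2.1}$$

**Proof.** The integral over $K$ is a sum of boundedly many terms $I(F,\ell)=\int_F\ell(t)e^{-i\xi^Tt}\,\mathrm dt$. Here $F$ is the closure of a full-dimensional cell, and $\ell$ is affine with

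$$|\ell|_*:=\sup_K|\ell|+\|\nabla\ell\|\le c(1+\operatorname{dist}(z,K)).$$

We claim that every $k$-dimensional face $F$ of such a polytope, equipped with $k$-dimensional measure, satisfies

$$|I(F,\ell)|\le c\,|\ell|_*\sum\prod_{j=1}^k(1+|u_j^T\xi|)^{-1}.$$

The sum is over the chains of faces $F=F_k\supset\dots\supset F_0$ with $\dim F_j=j$, and $u_j$ is the outer unit normal of $F_{j-1}$ in $F_j$.

Let $\eta$ be the projection of $\xi$ onto the direction space of $F$. The claim is trivial if $\|\eta\|\le1$, and in particular if $k=0$. Otherwise, the divergence theorem for the field $\eta\,\ell(t)e^{-i\xi^Tt}$ gives

$$|I(F,\ell)|\le\|\eta\|^{-1}\Big(\sum_{F'\text{ facet of }F}|I(F',\ell)|+\|\nabla\ell\|\,|I(F,1)|\Big).$$

Since $\|\eta\|^{-1}\le2(1+|u_k^T\xi|)^{-1}$, the claim follows by induction on $k$, treating $\ell=1$ first at each step.

For $k=s$, only finitely many orthonormal bases $u_1,\dots,u_s$ occur, because $\mathcal D$ is finite. Let $M$ be a large multiple of the sum of the corresponding products. Its integral over $\{\|\xi\|\le2^j\}$ is at most $cj^s$ for $j\ge1$. Summing over dyadic shells gives (2.1). □

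We recall two further notions. If $\sum_i(\operatorname{diam}D_i)^\sigma<\infty$, the points lying in infinitely many of the sets $D_i$ have $\sigma$-dimensional Hausdorff measure zero. The Wasserstein distance $W_r(\mu,\nu)$ is the minimum of $(\mathbb E\|(z,A)-(z',A')\|^r)^{1/r}$ over all couplings of $\mu$ and $\nu$.

## 3. Smoothness properties of the expected recourse function

Write $\langle A\rangle=1+\|A\|$. Our assumptions on $\mu$ are:

(A3) $\mathbb E(\|z\|+\|A\|)<\infty$.

(A4) The marginal distribution of $A$ has a density $\rho$ with respect to Lebesgue measure on some affine space $\mathcal A$ of matrices, and $\sup_A\langle A\rangle^N\rho(A)<\infty$ for every $N$.

Assumption (A4) covers normal distributions and all bounded densities with bounded support. It requires no smoothness of $\rho$. Let $\mathcal L$ be the linear span of $\mathcal A$, and put

$$\kappa=\min_{\theta\in\mathbb R^s\setminus\{0\}}\dim\{A^T\theta:\ A\in\mathcal L\},\qquad p^*=p-(m-\kappa).\tag{3.1}$$

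We suppose that $\kappa\ge1$, since otherwise our results are void.

**Remark 3.1.** If $A$ has a density on the space of all matrices, then $\kappa=m$ and $p^*=p$. If the nonconstant entries have a joint density and every row contains at least $k$ of them, then $\kappa\ge k$. For random yields $A=A_0\operatorname{diag}(\zeta)$, where $\zeta$ has a density on $\mathbb R^m$, $s\le m$, and any $s$ columns of $A_0$ are independent, we have $\kappa=m-s+1$.

Some second-stage constraints, such as bounds on $y$, have a zero row in $A$ and a constant component of $z$. They may be omitted in (3.1), provided that perturbations leave them unchanged. Indeed, our proofs use only Proposition 2.1 and lower semicontinuity, and both persist when some arguments of $\Phi$ are fixed.

Fix a closed ball $X_0\subset\mathbb R^m$ and an integer $R$ such that $U=[-R,R]^m$ contains the closed unit neighbourhood of $X_0$. Let $\mathcal I_j$ be the family of closed dyadic cubes of side $2^{-j}$ in $U$, and define the norm

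$$[g]_j=\Big(\sum_{I\in\mathcal I_j}\sup_I|g|^2\Big)^{1/2}.$$

Let $\lambda$ be an auxiliary random variable, uniform on $[1,2]$ and independent of the data. For a random variable $w$, put $\|w\|_2=(\mathbb E|w|^2)^{1/2}$.

In the following inequality of large-sieve type, $w$ may depend on $A$ and $\lambda$ in any way. This is what allows $z$ to be arbitrary.

**Proposition 3.2.** *Assume* (A4) *and fix $N\ge0$. For every complex random variable $w$ with $\|w\|_2<\infty$, every $\xi\ne0$ and every $j\ge0$, the function $g(x)=\mathbb E[w\langle A\rangle^Ne^{-i\lambda\xi^TAx}]$ satisfies*

$$[g]_j\le c\,2^{j(m-\kappa)/2}\,(1+2^j/\|\xi\|)^{\kappa/2}\,\|w\|_2.$$

**Proof.** The distribution of $\lambda A$, weighted by $\langle A\rangle^{2N}$, has a density on $\mathcal L$ bounded by $c(1+\|\cdot\|)^{-\dim\mathcal L-1}$. If $0\in\mathcal A$, this follows by scaling. If $0\notin\mathcal A$, it follows because $(\lambda,A)\mapsto\lambda A$ is injective, with Jacobian $\lambda^{\dim\mathcal A}\operatorname{dist}(0,\mathcal A)$.

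Convolve this bound with a nonzero, nonnegative Schwartz function whose Fourier transform is supported in the unit ball. A multiple of the result is an integrable majorant $\vartheta$ of the density, and $\hat\vartheta$ vanishes outside the unit ball.

Put $\theta=\xi/\|\xi\|$ and define $T_\theta:\mathcal L\to\mathbb R^m$ by $T_\theta A=A^T\theta$. For points $x_I\in I$ and complex numbers $a_I$, $I\in\mathcal I_j$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_Ia_Ig(x_I)\Big|^2\le\|w\|_2^2\sum_{I,I'}a_I\bar a_{I'}\,\hat\vartheta\big(\|\xi\|T_\theta^*(x_I-x_{I'})\big).$$

The $\kappa$-th largest singular value of $T_\theta$ is positive and continuous on the unit sphere, hence bounded away from zero. A term in the double sum therefore vanishes unless $x_{I'}$ lies within $c/\|\xi\|$ of a certain affine space of dimension $m-\kappa$ through $x_I$. By comparing volumes, for each $I$ this leaves at most

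$$n_0=c\,2^{jm}(2^{-j}+\|\xi\|^{-1})^\kappa$$

cubes $I'$. The same holds with $I$ and $I'$ interchanged, so the double sum is at most $cn_0\sum|a_I|^2$. Choose $a_I=\overline{g(x_I)}$ and take the supremum over the points $x_I$. □

We now decompose $Q=Q(\cdot,\mu)$ by scales. Choose a smooth real function $\chi$ on $\mathbb R^s$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Put $\chi_l(t)=2^{ls}\chi(2^lt)$ and

$$F_0=\Phi*\chi_0,\qquad F_l=\Phi*(\chi_l-\chi_{l-1})\quad(l\ge1),\qquad G_l(x)=\mathbb EF_l(z-Ax).$$

By Proposition 2.1(i), $F_0$ grows at most linearly, and

$$|\partial^\beta F_l|\le c_\beta2^{l|\beta|}\quad\text{unless }l=0\text{ and }\beta=0.\tag{3.2}$$

Hence each $G_l$ is smooth and may be differentiated under the expectation. Define

$$S(x,\delta)=\mathbb P\{\operatorname{dist}(z-Ax,\Sigma)\le\delta\}.$$

Convolution with $\chi_J$ reproduces affine functions, and $|\Phi-\Phi*\chi_J|\le c$. Therefore

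$$\Big|Q(x)-\sum_{l=0}^JG_l(x)\Big|\le c\,S(x,2^{-J}).\tag{3.3}$$

**Proposition 3.3.** *Assume* (A1)–(A4).

(i) *Fix $N$ and a multi-index $\beta$. If $\|w\|_2<\infty$ and $1\le j\le l$, then $g(x)=\mathbb E[w\langle A\rangle^N\partial^\beta F_l(z-Ax)]$ satisfies*

$$[g]_j\le c\,l^s\,2^{l|\beta|}\,2^{j(m-\kappa)/2}\|w\|_2.$$

(ii) *There are bounded functions $Z_l\ge0$ with $[Z_l]_j\le c\,2^{j(m-\kappa)/2}$ for $1\le j\le l$, such that*

$$S(x,2^{-J})\le c\,2^{-J}\Big(1+\sum_{l=1}^J2^lZ_l(x)\Big)\qquad(x\in U,\ J\ge0).$$

**Proof.** Let $\mathcal K$ be the random family of unit cubes within distance $1+R\sqrt m\|A\|$ of $z$. It has at most $c\langle A\rangle^s$ members. For each $x\in U$, it includes every unit cube meeting the closed unit ball about $z-Ax$.

(i) Let $\Psi$ equal $\Phi-\Phi(z)$ on the union of these cubes and zero elsewhere. Proposition 2.2 gives $|\hat\Psi|\le c\langle A\rangle^{s+1}M$. The kernel $\chi_l-\chi_{l-1}$ has integral zero and support in the unit ball, so $\Phi$ may be replaced by $\Psi$ in $\partial^\beta F_l(z-Ax)$.

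The Fourier transform of this kernel is $\omega(2^{-l}\xi)$, where $\omega(\xi)=\hat\chi(\xi)-\hat\chi(2\xi)$. This is a Schwartz function which is $O(\|\xi\|^{m+1})$ at the origin. Fourier inversion, with $\lambda\xi$ as the frequency, gives

$$\partial^\beta F_l(z-Ax)=\frac{\lambda^s}{(2\pi)^s}\int(i\lambda\xi)^\beta\omega(2^{-l}\lambda\xi)\hat\Psi(\lambda\xi)\,e^{i\lambda\xi^Tz}\,e^{-i\lambda\xi^TAx}\,\mathrm d\xi.$$

By Fubini's theorem, $g(x)=\int\mathbb E[w_\xi\langle A\rangle^{N+s+1}e^{-i\lambda\xi^TAx}]\,\mathrm d\xi$, where $w_\xi$ does not depend on $x$ and

$$|w_\xi|\le c\,|w|\,2^{l|\beta|}M(\xi)\min\{(\|\xi\|/2^l)^m,\ 2^l/\|\xi\|\}.$$

The last minimum, multiplied by $(1+2^j/\|\xi\|)^{\kappa/2}$, is at most $c\min\{1,2^l/\|\xi\|\}$. Minkowski's inequality, Proposition 3.2 and (2.1) now prove (i).

(ii) We argue as in Esseen's concentration inequality [5]. For $d\in\mathcal D$, let $\mathcal R_d$ consist of the numbers $r$ such that $\{t:d^Tt=r\}\in\mathcal H_K$ for some $K\in\mathcal K$. Then $|\mathcal R_d|\le c\langle A\rangle^s$. Put

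$$g_{d,\tau}(x)=\mathbb E\sum_{r\in\mathcal R_d}e^{i\lambda\tau(d^T(z-Ax)-r)}.$$

These functions are uniformly bounded. For real $v$ and $1\le\lambda\le2$,

$$\mathbf 1_{\{|v|\le\delta\}}\le2\Big(\frac{\sin(\lambda v/2\delta)}{\lambda v/2\delta}\Big)^2=2\delta\int_{-1/\delta}^{1/\delta}(1-\delta|\tau|)e^{i\lambda\tau v}\,\mathrm d\tau.$$

Consequently, for $\delta\le1$,

$$S(x,\delta)\le2\delta\sum_d\int_{|\tau|\le1/\delta}|g_{d,\tau}(x)|\,\mathrm d\tau.$$

Define $Z_l=2^{-l}\sum_d\int_{2^{l-1}<|\tau|\le2^l}|g_{d,\tau}|\,\mathrm d\tau$. The bound on $[Z_l]_j$ follows from Proposition 3.2 with $\xi=\tau d$ and $N=s$. □

The next proposition locates the singularities. Counting exceptional dyadic cubes is standard in multifractal analysis [7]. Here each cube is tested on a whole range of finer scales, which lets us control the remainder in (3.3) at all of its points.

**Proposition 3.4.** *Assume* (A1)–(A4). *Let $h>0$ be noninteger and $\sigma>m-\kappa+2h$. There is an at most countable family of cubes $D_i$, with $\sum_i(\operatorname{diam}D_i)^\sigma<\infty$, having the following property. If $X\subset X_0$ meets only finitely many $D_i$, there is a constant $L$ such that, for all $x\in X$:*

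(i) *$|\partial^\alpha G_l(x)|\le L\,2^{l(|\alpha|-h)}$ for $l\ge0$ and $|\alpha|\le\lceil h\rceil$;*

(ii) *$S(x,\delta)\le L\delta^{\min\{h,1\}}$ for $\delta>0$, and $Q(x)=\sum_{l\ge0}G_l(x)$;*

(iii) *there is a polynomial $P_x$ with $|Q(x')-P_x(x')|\le L\|x'-x\|^h$ whenever $\|x'-x\|\le\frac12$.*

**Proof.** Put $n=\lceil h\rceil$ and choose $h_1>h$ with $\sigma>m-\kappa+2h_1$. For $l\ge1$, let

$$\Gamma_l=Z_l+\sum_{|\alpha|\le n}2^{-l|\alpha|}|\partial^\alpha G_l|.$$

By the chain rule, $\partial^\alpha G_l(x)$ is a finite sum of terms $\mathbb E[\pi(A)\partial^\beta F_l(z-Ax)]$, with $|\beta|=|\alpha|$ and $\pi$ a polynomial. Proposition 3.3 thus gives

$$[\Gamma_l]_j^2\le c\,l^{2s}2^{j(m-\kappa)}\qquad(1\le j\le l).$$

Call $I\in\mathcal I_j$, $j\ge1$, *bad* if $\sup_I\Gamma_l>2^{-jh_1}$ for some $l$ with $j\le l\le nj$. There are at most $cj^{2s+1}2^{j(m-\kappa+2h_1)}$ bad cubes in $\mathcal I_j$. Let the $D_i$ be all bad cubes, enlarged by the factor three about their centres. Then $\sum_i(\operatorname{diam}D_i)^\sigma<\infty$.

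Suppose that $X$ meets only finitely many $D_i$. From now on, constants may depend on $X$. For all large $j$, no point within distance $2^{-j}$ of a point of $X$ lies in a bad cube of $\mathcal I_j$. Since each $\Gamma_l$ is bounded on $U$, we obtain

$$\Gamma_l(x')\le c\,2^{-jh_1}\qquad(x\in X,\ \|x'-x\|\le2^{-j},\ 1\le j\le l\le nj).\tag{3.4}$$

In particular, for $\|x'-x\|\le2^{-l}$ and $|\alpha|\le n$,

$$|\partial^\alpha G_l(x')|\le c\,2^{l(|\alpha|-h)},\qquad Z_l(x')\le c\,2^{-lh}.\tag{3.5}$$

The first inequality also holds for $l=0$, which proves (i). The second, together with Proposition 3.3(ii) and (3.3), proves (ii).

For (iii), let $P_{x,l}$ be the Taylor polynomial of $G_l$ at $x$ of degree $n-1$. By (i), the series $P_x=\sum_lP_{x,l}$ converges coefficientwise. By (ii), $P_x(x)=Q(x)$. If $2^{-j-1}<\|x'-x\|\le2^{-j}$ with $j\ge1$, evaluate at $x'$ the identity

$$Q-P_x=\sum_{l\le j}(G_l-P_{x,l})-\sum_{l>j}P_{x,l}+\sum_{j<l\le nj}G_l+\Big(Q-\sum_{l\le nj}G_l\Big).$$

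By Taylor's theorem and (3.5), the first two sums are bounded in absolute value by

$$c\sum_{l\le j}2^{l(n-h)}2^{-jn}\qquad\text{and}\qquad c\sum_{l>j}\sum_{k<n}2^{l(k-h)}2^{-jk}.$$

By (3.4), the third is bounded by $cj2^{-jh_1}$. By (3.3), Proposition 3.3(ii), (3.4) and (3.5), the last term is bounded by

$$c\,2^{-nj}\Big(1+\sum_{l\le j}2^{l(1-h)}+\sum_{j<l\le nj}2^l2^{-jh}\Big).$$

Since $n-1<h<n$ and $h<h_1$, each of these four bounds is at most $c2^{-jh}$. □

We say that $Q$ has an *expansion of order $h\ge0$ at $x$* if some polynomial $P$ satisfies $P(x)=Q(x)$ and $Q(x')-P(x')=o(\|x'-x\|^h)$ as $x'\to x$. Order zero means continuity, and order one means Fréchet differentiability. The next two propositions are the main results of this section.

**Proposition 3.5.** *Assume* (A1)–(A4). *For every $h\ge0$, the points at which $Q(\cdot,\mu)$ has no expansion of order $h$ form a set of Hausdorff dimension at most $m-\kappa+2h$.*

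**Proof.** Given $\sigma>m-\kappa+2h$, choose a noninteger $h'>h$ with $\sigma>m-\kappa+2h'$. Apply Proposition 3.4(iii) with $h'$ and $X=\{x\}$. Every exceptional point in $X_0$ must lie in infinitely many $D_i$. Since $X_0$ is arbitrary, the exceptional set has $\sigma$-dimensional measure zero. □

A small singular set may still contain the optimal solution. First-stage equations remove this difficulty, because almost every affine space $\{Bx=b\}$ avoids that set altogether.

**Proposition 3.6.** *Assume* (A1)–(A4), *and let $k$ be an integer with $0\le k<p^*/2$. Outside a set of vectors $b\in\mathbb R^p$ of Hausdorff dimension at most $m-\kappa+2k<p$, the restriction of $Q(\cdot,\mu)$ to $\{x:Bx=b\}$ is of class $C^k$. For these $b$, the series $\sum_lG_l$ converges to this restriction locally in $C^k$.*

**Proof.** Given $\sigma>m-\kappa+2k$, choose a noninteger $h>k$ with $\sigma>m-\kappa+2h$. The set $X=X_0\cap\{Bx=b\}$ meets $D_i$ only if $b\in BD_i$, and $\sum_i(\operatorname{diam}BD_i)^\sigma<\infty$. Hence Proposition 3.4 applies to $X$ for all $b$ outside a set of $\sigma$-dimensional measure zero.

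By part (i), the series $\sum_l\partial^\alpha G_l$ converges uniformly on $X$ for $|\alpha|\le k$. By part (ii), its sum for $\alpha=0$ is $Q$. Exhaust $\mathbb R^m$ by countably many balls $X_0$. The set of $b$ for which the assertion fails thus has $\sigma$-dimensional measure zero for every $\sigma>m-\kappa+2k$. □

The exclusion of some $b$ is necessary. If $\Phi(t)=\lceil t\rceil$, $z=0$ and $A$ is uniform on $[1,2]^m$, then $Q$ is discontinuous at $0$ along every line.

We close the section by showing that the bounds cannot be improved by choosing a better density for $A$. The construction extends (1.2). It uses the tangency that is known to produce singularities of Radon transforms [13].

**Proposition 3.7.** *Let the distribution of $A$ satisfy* (A4), *and suppose that the minimum in* (3.1) *is attained at a rational $\theta$, as is automatic when $\kappa=m$. Let $k\in\{1,\dots,\kappa-1\}$. There are a recourse model satisfying* (A1), (A2) *and a bounded right-hand side $z$ for which the points without an expansion of order $k/2$ have dimension exactly $m-\kappa+k$.*

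*Moreover, there is a matrix $B$ with $p^*=k$ such that, for a set of $b$ of positive measure, the restriction of $Q$ to $\{Bx=b\}$ lacks such an expansion at some point.*

**Proof.** Choose a rational $v$ with $\theta^Tv=1$. Let $W=(v,-v)$ and $q=(1,-1)^T$. Let the columns of $W'$ be $-v$ and both signs of a rational basis of $\theta^\perp$, and put $q'=0$. Then (A1), (A2) hold, and $\Phi(t)=\lceil\theta^Tt\rceil$.

The vector $a=A^T\theta$ has a density on an affine space whose span has dimension $\kappa$. After a linear change of the first-stage variables, this affine space is either $\mathbb R^\kappa\times\{0\}$ or its hyperplane $a_{k+1}=1$, and $\mathbb P\{a_{k+1}>0\}>0$. On the latter event, $u=(a_1,\dots,a_k)/(2a_{k+1})$ is absolutely continuous. Choose $r$, then $\varepsilon$ with $5r\varepsilon^2<1$, and then $u_0$, so that

$$\mathcal E=\{0<a_{k+1}\le r,\ \|u-u_0\|\le\varepsilon\}$$

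has positive probability.

On $\mathcal E$, put $z=a_{k+1}\|u\|^2v$. Elsewhere put $z=\zeta v$, with $\zeta$ uniform on $[0,1]$ and independent of $A$. Since $\mathbb E\lceil\zeta+t\rceil=1+t$ for real $t$, the complement of $\mathcal E$ contributes an affine function to $Q$.

Consider points $x=(x',x_{k+1},0,x'')$ with $x'\in\mathbb R^k$ and $x''\in\mathbb R^{m-\kappa}$, and put $\tau=x_{k+1}+\|x'\|^2$. If $\|x'-u_0\|\le\varepsilon$ and $|\tau|\le\varepsilon^2$, then on $\mathcal E$

$$\theta^T(z-Ax)=a_{k+1}(\|u-x'\|^2-\tau)\in(-1,1).$$

At these points $Q$ equals an affine function minus $\mathbb P(\mathcal E\cap\{\|u-x'\|^2\le\tau\})$. This probability vanishes for $\tau\le0$. By Lebesgue's differentiation theorem, for $x'$ in a set of positive measure it is asymptotic to a positive multiple of $\tau^{k/2}$ as $\tau\downarrow0$.

No polynomial matches both sides up to $o(|\tau|^{k/2})$, so the expansion fails along the $x_{k+1}$-direction. The exceptional points have an image of positive measure under $Bx=(x',x'')\in\mathbb R^{m-\kappa+k}$. Together with Proposition 3.5, this proves both assertions. □

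## 4. Stability

Put $C(b)=\{x\in C:Bx=b\}$, and choose the ball $X_0$ to contain $C$. We first allow any perturbed measure with finite first moment. In particular, it may be discrete.

**Proposition 4.1.** *Assume* (A1)–(A4) *and $p^*\ge1$. Let $\gamma=\frac12$ if $p^*\ge3$, and let $0<\gamma<p^*/(p^*+2)$ otherwise. For almost every $b$ there is a constant $L(b)$ such that*

$$|Q(x,\mu)-Q(x,\nu)|\le L(b)\,W_1(\mu,\nu)^\gamma$$

*for all $x\in C(b)$ and all probability measures $\nu$ with $W_1(\mu,\nu)\le1$.*

**Proof.** Take $h=\frac54$ if $p^*\ge3$, and $h=\gamma/(1-\gamma)<1$ otherwise. Then $h<p^*/2$, so we may choose $\sigma<p$ in Proposition 3.4. As in the proof of Proposition 3.6, for almost every $b$ we obtain

$$S(x,\delta)\le L\delta^{h_0}\qquad(x\in C(b),\ \delta>0),$$

where $h_0=\min\{h,1\}$ and $L$ depends on $b$.

Take an optimal coupling and put $r=\|(z-Ax)-(z'-A'x)\|$. Then $\mathbb Er\le cW_1(\mu,\nu)$. If $r\le\delta<\operatorname{dist}(z-Ax,\Sigma)$, the two values of $\Phi$ differ by at most $N_0r$. In every case they differ by at most $N_0(1+r)$. Markov's inequality gives

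$$|Q(x,\mu)-Q(x,\nu)|\le N_0\big(\mathbb Er+\mathbb Er/\delta+L\delta^{h_0}\big).$$

Choose $\delta=W_1(\mu,\nu)^{1/(1+h_0)}$ and note that $h_0/(1+h_0)=\gamma$. □

For an open set $V$, let $\varphi_V(\nu,b)$ and $\psi_V(\nu,b)$ be the optimal value and the solution set of $f+Q(\cdot,\nu)$ on $C(b)\cap\operatorname{cl}V$. We omit $V$ when $V=\mathbb R^m$. Following Robinson [14], $\psi_V(\nu,b)$ is called a *complete local minimizing set* (CLM set) if it is nonempty and contained in $V$.

**Corollary 4.2.** *In the setting of Proposition 4.1, the following holds for almost every $b$ and every $V$ for which $\psi_V(\mu,b)$ is a CLM set.*

(i) *$|\varphi_V(\mu,b)-\varphi_V(\nu,b)|\le L(b)W_1(\mu,\nu)^\gamma$ whenever $W_1(\mu,\nu)\le1$.*

(ii) *$\psi_V(\cdot,b)$ is Berge upper semicontinuous at $\mu$ with respect to $W_1$.*

(iii) *$\psi_V(\nu,b)$ is a CLM set whenever $W_1(\mu,\nu)$ is sufficiently small.*

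**Proof.** Assertion (i) is immediate. All objectives are lower semicontinuous [17, Proposition 3.1], so the solution sets are nonempty. Let $O\supset\psi_V(\mu,b)$ be open. On the compact set $(C(b)\cap\operatorname{cl}V)\setminus O$, the unperturbed objective exceeds $\varphi_V(\mu,b)$ by a positive margin. Proposition 4.1 therefore gives $\psi_V(\nu,b)\subset O$ for $\nu$ near $\mu$. This proves (ii), and $O=V$ gives (iii). □

Weak convergence together with a uniform bound on a moment of order greater than one implies convergence in $W_1$. Thus, for $p^*\ge1$ and almost every $b$, the conclusions of [17, Proposition 4.1] hold with (A4) in place of the conditional density of $z$.

We next consider perturbations that retain (A4). Examples are a discretization of $z$ alone, a change in the dependence between $z$ and $A$, and a histogram approximation of $A$. Let $\|g\|_{k,b}$ be the largest norm, at points of $X_0$, of the derivatives of orders $0,\dots,k$ of the restriction of $g$ to $\{Bx=b\}$. We set it equal to zero if this affine space misses $X_0$.

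**Proposition 4.3.** *Assume* (A1), (A2), *and let $\mu,\nu$ satisfy* (A3), (A4) *with the same space $\mathcal A$. Let $k\ge0$ be an integer with $p^*\ge2k+3$. There is a measurable function $\Lambda$ such that*

$$\|Q(\cdot,\mu)-Q(\cdot,\nu)\|_{k,b}\le\Lambda(b)\quad\text{for almost every }b,$$

$$\Big(\int\Lambda(b)^2\,\mathrm db\Big)^{1/2}\le c\,W_2(\mu,\nu).$$

*The constant $c$ depends on the two measures only through $\mathcal A$ and the bounds in* (A4).

**Proof.** We may suppose that $W_2=W_2(\mu,\nu)$ is finite. Take an optimal coupling and put $\Delta=\|(z,A)-(z',A')\|$, so that $\|\Delta\|_2=W_2$. Let $\tilde G_l$ be the difference of the functions $G_l$ belonging to $\mu$ and $\nu$. We claim that

$$[\partial^\alpha\tilde G_l]_l\le c\,(1+l)^s\,2^{l(|\alpha|+5/4+(m-\kappa)/2)}\,W_2\qquad(|\alpha|\le k).\tag{4.1}$$

For $l=0$, (3.2) gives $|\partial^\alpha\tilde G_0|\le c\,\mathbb E[\Delta(\langle A\rangle+\langle A'\rangle)^k]\le cW_2$ on $U$.

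For $l\ge1$, the function $\partial^\alpha\tilde G_l$ is a finite sum of expectations of

$$\pi(A)F(z-Ax)-\pi(A')F(z'-A'x),$$

where $F=\partial^\beta F_l$, $|\beta|=|\alpha|$, and $\pi$ is a polynomial of degree at most $k$. Put $\delta=2^{-5l/4}$.

On $\{\Delta>\delta\}$, apply Proposition 3.3(i) to the two summands separately. The indicator of this event has norm at most $W_2/\delta$, so their contributions satisfy (4.1).

On $\{\Delta\le\delta\}$, write the expression as

$$(\pi(A)-\pi(A'))F(z-Ax)-\pi(A')\big(F(z'-A'x)-F(z-Ax)\big).$$

Here $|\pi(A)-\pi(A')|\le c\langle A\rangle^k\Delta$ and $|\pi(A')|\le c\langle A\rangle^k$. Proposition 3.3(i) handles the first term. In the second, expand $F$ about $z-Ax$ to degree $2m$. Each term of degree $r\ge1$ is a product of three factors:

- a monomial in $x$;
- a random coefficient, independent of $x$ and bounded by $c\langle A\rangle^k\Delta^r$;
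- a derivative of $F$ of order $r$ at $z-Ax$.

Since $(2^l\Delta)^r\le2^l\Delta$ on this event, Proposition 3.3(i) again gives the bound (4.1). By (3.2), the remainder is at most

$$c\langle A\rangle^k2^{l|\alpha|}(2^l\Delta)^{2m+1}\le c\langle A\rangle^k2^{l(|\alpha|+1-m/2)}\Delta.$$

Its expectation satisfies (4.1), because $[g]_l\le c2^{lm/2}\sup_U|g|$. This proves the claim.

Now put

$$\Lambda(b)=c\sum_{l\ge0}\sum_{|\alpha|\le k}\Big(\sum_{I\in\mathcal I_l}\mathbf 1_{BI}(b)\sup_I|\partial^\alpha\tilde G_l|^2\Big)^{1/2}.$$

Proposition 3.6, applied to both measures, gives the first assertion. For $I\in\mathcal I_l$, the set $BI$ has measure at most $c2^{-lp}$. Hence (4.1) yields

$$\|\Lambda\|_{L^2}\le c\sum_{l\ge0}(1+l)^s2^{l(k+5/4-p^*/2)}W_2\le c\sum_{l\ge0}(1+l)^s2^{-l/4}W_2\le cW_2.\qquad\square$$

**Corollary 4.4.** *Let the recourse model and the measures $\mu,\nu$ be as in Proposition 4.3.*

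(i) *If $p^*\ge3$, then*

$$\int_{BC}|\varphi(\mu,b)-\varphi(\nu,b)|^2\,\mathrm db\le c\,W_2(\mu,\nu)^2.$$

(ii) *If $p^*\ge5$, let $\Lambda$ be the function obtained for $k=1$. For almost every $b\in BC$, the growth condition*

$$f(x)+Q(x,\mu)\ge\varphi(\mu,b)+c_b\operatorname{dist}(x,\psi(\mu,b))^2\qquad(x\in C(b)),$$

*with $c_b>0$, implies $\operatorname{dist}(x',\psi(\mu,b))\le\Lambda(b)/c_b$ for all $x'\in\psi(\nu,b)$.*

**Proof.** Assertion (i) follows from the case $k=0$. For (ii) we use the standard growth argument (cf. [19]). Put $g=Q(\cdot,\mu)-Q(\cdot,\nu)$, and let $x\in\psi(\mu,b)$ be nearest to $x'$. The growth condition and the optimality of $x'$ give

$$c_b\|x'-x\|^2\le g(x')-g(x)\le\Lambda(b)\|x'-x\|.$$

The last inequality holds because the segment from $x$ to $x'$ lies in $X_0\cap\{Bx=b\}$. □

**Example 4.5.** Modify the example leading to (1.2) by taking a diagonal matrix $\Theta$ with entries $\pm1$ and setting

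$$A=\zeta(2u^T\Theta,1),\qquad z=\zeta\,u^T\Theta u.$$

Let $B$ map $x=(b,x_m)$ to $b$. Then (A4) holds with $\kappa=m$, so $p^*=p$. With $Y=(u-b)^T\Theta(u-b)$ and $\tau=x_m+b^T\Theta b$, we have

$$Q(x,\mu)=\mathbb P\{Y>\tau\}\qquad(\|b\|\le1,\ |\tau|\le1).$$

Fix such a point $x$ and a small $\delta>0$, and put $r(\delta)=\mathbb P\{\tau<Y\le\tau+\delta\}$. Decrease $z$ by $\zeta\delta$ on this event. The resulting measure $\nu$ satisfies

$$Q(x,\mu)-Q(x,\nu)=r(\delta),\qquad W_1(\mu,\nu)\le\delta\,r(\delta).$$

For every $b$ in the unit ball, this limits the exponent in Proposition 4.1 as follows.

- For $\Theta=I$ and $\tau=\frac12$, $r(\delta)$ has order $\delta$. No exponent above $\frac12$ is possible, for any $p$.
- For $p=1$, $\Theta=1$ and $\tau=0$, it has order $\delta^{1/2}$. No exponent above $\frac13$ is possible.
- For $p=2$, $\Theta=\operatorname{diag}(1,-1)$ and $\tau=0$, the area between the hyperbola and its asymptotes gives $r(\delta)\ge c\,\delta\log(1/\delta)$, uniformly in $b$. The exponent $\frac12$ fails.

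In the last case we may instead decrease $z$ by $\zeta\delta$ everywhere. This preserves the distribution of $A$ and gives $W_2(\mu,\nu)\le\delta$. Yet $Q$ changes by at least $c\,\delta\log(1/\delta)$ at all points with $\tau=0$ and $\|b\|\le1$. Thus Proposition 4.3 fails for $k=0$ and $p^*=2$.

Taking for $C$ the part of the relevant level set of $\tau$ with $\|b\|\le1$ transfers all these conclusions to optimal values.

## 5. Conclusions

A random technology matrix satisfying (A4) smooths integer recourse without help from the right-hand side. The effect is governed by the number $\kappa$ in (3.1). The number of recourse rows enters the underlying estimates only through $\kappa$, constants and logarithmic factors. Expansions of order $h$ fail on a set of dimension at most $m-\kappa+2h$ (Proposition 3.5). Under the rationality condition of Proposition 3.7, this bound is attained for $2h=1,\dots,\kappa-1$.

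For almost every first-stage right-hand side, each equation beyond the first $m-\kappa$ contributes half a derivative, with the endpoint excluded (Proposition 3.6). One such equation gives Hölder stability under arbitrary perturbations. Three give the best possible exponent $1/2$ and, for perturbations retaining (A4), a mean-square Lipschitz estimate for optimal values. Five give a corresponding estimate for solutions under quadratic growth.

The proofs do not identify the exceptional vectors $b$ or give explicit constants $L(b)$. We have also not determined whether five equations are necessary for the estimate on solutions.
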